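# The Minimax Error of Synthetic Control with Few Controls and Dependent Gaussian Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately any method can match a treated unit's factor loadings when the number of controls is fixed. The factor paths are deterministic, have bounded mean square, and belong to an arbitrary known class. The loadings are well conditioned and the number of factors is unknown. The shocks are stationary and Gaussian, with unknown serial and cross-sectional covariances subject to known bounds. Under perfect pre-treatment fit, the minimax error is of order $1/D$. Here $D$ is the smallest cost of passing off one combination of the factors as a shock, measured by a Wasserstein distance plus a charge for the serial dependence required. The same quantity governs honest confidence intervals for individual treatment effects. The bounds match up to constants for finitely dependent shocks and up to logarithms for geometrically decaying autocovariances, after an arbitrarily small fixed change in the model's bounds. With several factors, the upper bounds require $D$ to exceed a logarithmic threshold.

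**Keywords:** Synthetic Control, Linear Factor Model, Minimax Risk, Optimal Transport

**JEL Classification:** C13, C21, C23

## 1 Introduction

The synthetic control method (Abadie, Diamond, and Hainmueller 2010) looks for weights under which the controls reproduce the factor loadings of a treated unit. With a fixed number of controls, least squares does not find these weights, because the controls' outcomes measure the factors with error (Ferman and Pinto 2021). Lim (2024) averages the pre-treatment data within $k$ folds. This suppresses weakly dependent shocks, and it recovers the loadings when the fold means of the factors have a nonsingular second-moment matrix. It is then natural to ask which factor paths allow the loadings to be recovered by any method, and how accurately.

Related work studies particular estimators. Amjad, Shah, and Shen (2018) and Sun, Ben-Michael, and Feller (2024) aggregate over time. Hirshberg (2021) analyzes least squares with noisy regressors, Fry (2024) uses other units as instruments, and Liu and Xu (2026) treat idiosyncratic trends. In errors-in-variables models, identification can come from grouping (Wald 1940), non-normality (Reiersøl 1950) or dynamics (Anderson and Deistler 1984).

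Optimality is known for specific latent structures. See Bickel and Ritov (1987) for i.i.d. latent values, Chamberlain and Moreira (2009) for rotation-invariant ones, and Sokol, Maathuis, and Falkeborg (2014) for nearly Gaussian independent components. The closest sharp threshold is that of Mikusheva and Sun (2022), whose lower bound concerns one regressor, independent errors of known covariance, and a signal ranging over a subspace.

Our first contribution is a characterization of the minimax error for every class of factor paths with bounded mean square, under dependent Gaussian shocks of unknown covariance (Theorems 1 and 2). In matrix perturbation theory, the sensitivity of a singular subspace is the reciprocal of the distance to a matrix of lower rank (Wedin 1972). We prove a statistical counterpart, in which the distance $D$ is between probability laws.

Our second contribution concerns individual treatment effects. Suppose the post-treatment factors may take any value of norm at most $B$, so that treatment may be selected on them. Then the shortest honest confidence interval has length of order $1+B/D$ (Theorem 3).

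Our third contribution is to evaluate $D$ in the cases of Table 1. In the second row, the factor can be detected with exponentially small error, yet the weights converge more slowly than $n^{-1/2}$. In the last row, each factor alone can pass for a shock, yet the pair is matched at the parametric rate. So detectability of the factors does not determine the answer.

| Factor paths | Minimax error, up to logarithms |
|---|---|
| Fold means satisfy Lim's rank condition, $k\le cn$ | $n^{-1/2}$ |
| Stationary, with autocorrelations $\rho_\lambda^h$ and $\rho_\lambda>\rho_u$ | $n^{-(1-\log\rho_\lambda/\log\rho_u)/2}$ |
| One factor that may resemble white noise | $1$ |
| That factor together with a half-sample lag of itself | $n^{-1/2}$ |

*Table 1: $n$ pre-treatment periods, with shock autocovariances bounded by a multiple of $\rho_u^h$. Section 4 defines the classes.*

The results have limits. Unlike Lim, we assume Gaussian shocks. The lower bounds extend to any larger model, but the upper bounds need not. When autocovariances decay only polynomially, the two bounds differ by a power of $n$, which shrinks as the decay becomes faster. The optimal estimator is built from minimax tests, and we give no efficient algorithm for it.

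**Notations:** $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ the operator norm, and $\mathcal W$ the 2-Wasserstein distance. Let $H\subset\mathbb R^n$ be the vectors with mean zero, and $H^p$ the $n\times p$ panels with columns in $H$. For a summable sequence of matrices $\Gamma=(\Gamma(h))_{h\in\mathbb Z}$, put $\|\Gamma\|=\sup_\omega\|\sum_h\Gamma(h)e^{-ih\omega}\|$. We write $\Gamma*Z$ for the demeaned panel with rows $\sum_s\Gamma(t-s)Z_s$, so that $|\Gamma*Z|\le\|\Gamma\||Z|$. The score of a density $f$ is $\rho_f=-\nabla\log f$.

**Structure of Paper:** Section 2 sets out the model and defines $D$. Section 3 states the main results and Section 4 gives examples. All proofs are in the Appendix.

## 2 Model and Distance

### 2.1 Model and Motivation

As in Lim (2024), subtract one control from all other units to remove the common time effect. This leaves $p=J+1$ series, of which series $0$ is treated. There are $n=T_0$ pre-treatment periods and a fixed set $\mathcal T_1$ of $T_1$ later periods.

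**Assumption 1 (Factor model).** We observe
$$Y_t=f+M\lambda_t+u_t+\alpha_{0t}e_0\mathbb 1\{t\in\mathcal T_1\},$$
where $e_0$ is the unit vector of the treated series. The fixed effects $f$ and treatment effects $\alpha_{0t}$ are unrestricted. The matrix $M$ is $p\times F$, with $1\le F\le J$ unknown.

**Assumption 2 (Factors).** The factors are deterministic and are normalized to have pre-treatment mean zero. Their pre-treatment path $\Lambda\in H^F$ lies in a known set $\mathcal L_F$, all of whose members satisfy $|\Lambda|\le K\sqrt n$. The sets $\mathcal L_1,\dots,\mathcal L_J$ are otherwise arbitrary and are not all empty. For $t\in\mathcal T_1$ we only require $|\lambda_t|\le B$, where $B\ge1$.

Fix $\sigma>0$ and a summable envelope $\psi(h)\ge0$, $h\ge1$.

**Assumption 3 (Loadings and shocks at level $L\ge1$).** The singular values of $M$ lie in $[1/L,L]$. The process $u_t$ is centered, stationary and Gaussian. Its autocovariances $\Omega(h)=\mathbb E u_{t+h}u_t'$ satisfy
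$$\|\Omega\|\le L\sigma^2,\qquad \|\Omega(h)\|\le L\psi(|h|)\quad(h\ne0).$$

Call this model $\mathcal M(L)$. It allows arbitrary correlation across units. Let $P$ be the orthogonal projection on the columns of $M$, and let $Q=I-P$. For weights $W\in\mathbb R^J$, write $b=(1,-W')'$ and define the imbalance
$$\mathrm{Imb}(W)=|Pb|.$$
Up to a factor $L$, this is the distance between the loadings of the treated unit and those of its synthetic control.

Fix $\eta>0$. *Perfect pre-treatment fit* (PPTF) holds if $\mathrm{Imb}(W)=0$ for some $|W|\le\eta$. In that case $W^*$ denotes the solution of smallest norm, and $b^*=(1,-W^{*\prime})'$.

### 2.2 Distance to a Panel with Fewer Factors

A factor is hard to match if it can be mistaken for a shock. We first describe panels in which one direction contains only shocks.

**Definition 2.1.** Let $a\in\mathbb R^F$ be a unit vector and $g$ a summable sequence of $1\times F$ vectors. A random panel $X^\circ\in H^F$ is *$(a,g)$-reducible* if $X^\circ=\xi+V$, where $\xi$ is centered Gaussian, $V$ is independent of $\xi$, $Va=0$, and
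$$\mathbb E[(\xi a)\langle\xi,Z\rangle]=g*Z\quad\text{for all }Z\in H^F.$$

The last condition says that $\xi a$ has stationary cross-covariances $g$ with $\xi$, apart from demeaning. For example, any $F$-variate panel with stationary Gaussian shocks and fewer than $F$ factors is reducible. Take $a$ orthogonal to its loadings and $g(h)=a'\Omega(h)$. Put
$$\|g\|_\psi=\sup_{h\ne0}\frac{|g(h)|}{\psi(|h|)},\qquad 0/0:=0.$$

**Definition 2.2.** An *$L$-mixture* is a finite mixture of the laws of $F$-variate panels $\Lambda A+U$. Here $\Lambda\in\mathcal L_F$, the $F\times F$ matrix $A$ has singular values in $[1/L,L]$, and $U$ consists of demeaned shocks satisfying Assumption 3. Define
$$D(L)=\inf\big\{\mathcal W(X,X^\circ)+\|g\|_\psi\big\},$$
where the infimum is over $F$, all $L$-mixtures $X$, and all $(a,g)$-reducible $X^\circ$.

The definition involves neither the treated unit nor the weights. Its two terms correspond to sampling error and to bias. An imbalance of size $\delta$ leaves $\delta$ times a factor in the residual. That component can be absorbed into an admissible shock if $\delta\|g\|_\psi$ is small, and the remainder is invisible if $\delta\mathcal W$ is small. Taking $A=I$ and $U=X^\circ=0$ shows that $D(L)\le K\sqrt n$.

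## 3 Main Results

Fix $1\le L_-<L<L_+$, which may be arbitrarily close, and write $D_\pm=D(L_\pm)$. Fix a level $\theta\in(0,1/2)$. Define the effective memory of the shocks by
$$m=\min\Big\{j\ge1:\sum_{h>j}\psi(h)\le n^{-1/2}\Big\}.$$

Throughout, $c$ and $C$ denote positive constants such that $C$ and $1/c$ are at most $C_0m^q$. The exponent $q$ is absolute, and $C_0$ depends only on $(J,T_1,K,\sigma,\eta,\theta,L_-,L,L_+)$. In particular, **the constants do not depend on the class of factor paths**. They are bounded for finitely dependent shocks. They are powers of $\log n$ for geometric envelopes, which cover stable VARMA shocks. They are at most of order $n^{q/(2s-2)}$ when $\psi(h)=h^{-s}$.

We assume $n\ge C$ throughout. Estimators may be randomized. The upper bounds need one further condition.

**Assumption 4.** Either $\mathcal L_F$ is empty for all $F\ge2$, or $D_+\ge C\sqrt{\log n}$.

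**Theorem 1 (Recovery of the loading space).** *Under Assumption 4, there is an estimator $\widehat P$, using only pre-treatment data, such that for all $r>0$,*
$$\sup_{\mathcal M(L)}\mathbb P\big(D_+\|\widehat P-P\|\ge r\big)\le\exp(C-cr^2).$$

### 3.1 Perfect Pre-Treatment Fit

Let $\widehat Q=I-\widehat P$. Set $\widehat b=\widehat Qe_0/(e_0'\widehat Qe_0)$ if the denominator is at least $1/(2+2\eta^2)$, and $\widehat b=e_0$ otherwise. Write $\widehat b=(1,-\widehat W')'$. Define
$$\mathrm{Risk}(L)=\inf_{\widetilde W}\ \sup_{\mathcal M(L),\ \mathrm{PPTF}}\big(\mathbb E\,\mathrm{Imb}(\widetilde W)^2\big)^{1/2},$$
where $\widetilde W$ ranges over all estimators based on the full sample.

**Theorem 2 (Minimax error of the weights).** *We have $\mathrm{Risk}(L)\ge c/(1+D_-)$. Under Assumption 4,*
$$\frac{c}{1+D_-}\ \le\ \mathrm{Risk}(L)\ \le\ \frac{C}{D_+}.$$
*The upper bound is attained by $\widehat W$, which also satisfies $(\mathbb E|\widehat W-W^*|^4)^{1/4}\le C/D_+$.*

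**Remark 1.** For one factor and finitely dependent shocks, Theorem 2 gives an exact criterion. Fix $L^*>1$. The loadings can be matched consistently at every level $1<L<L^*$ if and only if $D(L)\to\infty$ at every such level.

### 3.2 Imperfect Pre-Treatment Fit

Theorem 1 does not use PPTF, so it also applies when no admissible weights balance the loadings.

**Corollary 3.1.** *Suppose Assumption 4 holds. Let $\mathcal K$ be a nonempty compact set of weights with $|W|\le\eta$, and let $\widehat W_{\mathcal K}$ minimize $|\widehat Pb|$ over $\mathcal K$. Then, uniformly over $\mathcal M(L)$,*
$$\mathbb E\,\mathrm{Imb}(\widehat W_{\mathcal K})\le\min_{W\in\mathcal K}\mathrm{Imb}(W)+C/D_+.$$

### 3.3 Inference for Treatment Effect

Let $\overline Y$ be the pre-treatment mean and fix $t\in\mathcal T_1$. Define
$$\widehat\alpha_{0t}=\widehat b'(Y_t-\overline Y),\qquad \alpha^*_{0t}=b^{*\prime}(Y_t-\overline Y).$$
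The oracle $\alpha_{0t}^*$ is unbiased whatever the value of $\lambda_t$.

To test $\{\alpha_{0s}\}=\{\alpha_s\}$, form residuals $\widehat b'(Y_s-\overline Y)-\alpha_s$, with $\alpha_s=0$ before treatment. The statistic is the sum of their absolute values over $\mathcal T_1$. Let $\widehat p$ be the fraction of cyclic shifts of the residuals that give a statistic at least as large. This is the p-value of Chernozhukov, Wüthrich, and Zhu (2021), which Lim also uses.

**Theorem 3 (Individual treatment effects).** *Consider $\mathcal M(L)$ under PPTF. Impose Assumption 4 for the upper bounds and for part (c).*

*(a) Every estimator $\widetilde\alpha$ has worst-case $(\mathbb E|\widetilde\alpha-\alpha^*_{0t}|^2)^{1/2}\ge cB/(1+D_-)$. For $\widehat\alpha_{0t}$ this quantity is at most $CB/D_+$.*

*(b) Every interval that covers $\alpha_{0t}$ with probability at least $1-\theta$ throughout the model has worst-case expected length at least $c\{1+B/(1+D_-)\}$. The interval $\widehat\alpha_{0t}\pm C(1+B/D_+)$ has this coverage.*

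*(c) Let $\psi$ be fixed and $n\to\infty$, and suppose the upper bound in (a) tends to zero. Then $\mathbb P(\widehat p\le\theta)\to\theta$ under the null, uniformly over parameters for which $\mathrm{Var}(b^{*\prime}u_t)$ exceeds a fixed positive number.*

Part (c) requires neither stationarity of the factors nor a rank condition on fold means.

## 4 Examples

**Example 1 (Fold means).** Let $k$ divide $n$. Let $\mathcal L_F$ contain the paths with $|\Lambda|\le K\sqrt n$ whose fold means satisfy $k^{-1}\sum_s\overline\lambda^s(\overline\lambda^s)'\succeq\omega I$. Then
$$D(L)\ge\sqrt{\omega n}/L-C\sqrt k.$$
For fixed $\omega$ and $k\le c\,\omega n$, the minimax error is therefore of order $n^{-1/2}$. The folds need not become long when the shocks are finitely dependent.

**Example 2 (A stationary factor).** Let $\psi(h)=\rho_u^h$ with $0<\rho_u<\rho_\lambda<1$, and put $r=\log\rho_\lambda/\log\rho_u\in(0,1)$. Take one factor, $K=2$, and
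$$\mathcal L_1=\Big\{\lambda\in H:\ \Big|n^{-1}\sum_t\lambda_{t+h}\lambda_t-\rho_\lambda^h\Big|\le n^{-1/2}\log n\ \text{ for }0\le h\le\log^2n\Big\}.$$
This class contains the typical paths of a Gaussian AR(1) process, whose means over long folds vanish. Up to logarithms,
$$D(L)\asymp n^{(1-r)/2}.$$
The weights are thus recoverable, at a rate set by the relative persistence of factor and shocks. Detecting the factor is much easier. One sample autocovariance, at a large fixed lag, does so with exponentially small error.

**Example 3 (A factor and its lag).** Let $n$ be even, $J\ge2$ and $K=2$. Let $R$ be the cyclic shift by $n/2$ periods, and put
$$\mathcal S=\{s\in H:|s|^2=n,\ |s'Rs|\le n/2\}.$$
For the one-factor class $\mathcal L_1=\mathcal S$, we have $D(L)\le C$. For the two-factor class $\mathcal L_2=\{(s,Rs):s\in\mathcal S\}$, we have $D(L)\ge c\sqrt n$. With finitely dependent shocks, neither factor could be matched consistently on its own, while the pair is matched at rate $n^{-1/2}$.

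## References

Abadie, A., A. Diamond, and J. Hainmueller (2010). Synthetic control methods for comparative case studies. *JASA 105*, 493–505.

Amari, S. and J.-F. Cardoso (1997). Blind source separation: semiparametric statistical approach. *IEEE Trans. Signal Process. 45*, 2692–2700.

Amjad, M., D. Shah, and D. Shen (2018). Robust synthetic control. *JMLR 19*(22).

Anderson, B. D. O. and M. Deistler (1984). Identifiability in dynamic errors-in-variables models. *J. Time Ser. Anal. 5*, 1–13.

Bickel, P. J. and Y. Ritov (1987). Efficient estimation in the errors in variables model. *Ann. Statist. 15*, 513–540.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete 65*, 181–237.

Chamberlain, G. and M. J. Moreira (2009). Decision theory applied to a linear panel data model. *Econometrica 77*, 107–133.

Chernozhukov, V., K. Wüthrich, and Y. Zhu (2021). An exact and robust conformal inference method for counterfactual and synthetic controls. *JASA 116*, 1849–1864.

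Ferman, B. and C. Pinto (2021). Synthetic controls with imperfect pretreatment fit. *Quant. Econ. 12*, 1197–1221.

Fry, J. (2024). A method of moments approach to asymptotically unbiased synthetic controls. arXiv:2312.01209.

Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math. 97*, 1061–1083.

Hirshberg, D. A. (2021). Least squares with error in variables. arXiv:2104.08931.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Lim, D. (2024). A k-fold inference for treatment effects. Working paper, Singapore Management University.

Liu, Z. and Y. Xu (2026). The harmonic synthetic control method. arXiv:2605.20359.

Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. *Rev. Econ. Stud. 89*, 2663–2686.

Polyanskiy, Y. and Y. Wu (2016). Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory 62*, 3992–4002.

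Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica 18*, 375–389.

Rudelson, M. and R. Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab. 18*.

Sokol, A., M. H. Maathuis, and B. Falkeborg (2014). Quantifying identifiability in independent component analysis. arXiv:1401.7899.

Sun, L., E. Ben-Michael, and A. Feller (2024). Temporal aggregation for the synthetic control method. arXiv:2401.12084.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal. 6*, 587–600.

Verdú, S. (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory 56*, 3712–3720.

Wald, A. (1940). The fitting of straight lines if both variables are subject to error. *Ann. Math. Statist. 11*, 284–300.

Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT 12*, 99–111.

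## A Proof of Lemmas

### A.1 Auxiliary Results

We use five standard facts.

**(F1)** If $\gamma$ is Gaussian with covariance $\Sigma$, then $\mathcal W(f,\gamma)^2\le2\|\Sigma\|\,\mathrm{KL}(f\|\gamma)$ (Talagrand 1996). If $\Sigma$ is nonsingular, then $\mathrm{KL}(f\|\gamma)\le\frac12\|\Sigma\|\,\mathbb E_f|\rho_f-\rho_\gamma|^2$ (Gross 1975).

**(F2)** Let $f_v,f_v^\circ$ be the densities obtained by adding $N(0,vI)$ to two laws. Convexity gives $\mathrm{KL}(f_v\|f^\circ_v)\le\mathcal W(f_0,f_0^\circ)^2/(2v)$. The heat equation and integration by parts give
$$\frac{d}{dv}\mathrm{KL}(f_v\|f_v^\circ)=-\frac12\int f_v|\rho_{f_v}-\rho_{f_v^\circ}|^2,\qquad \frac d{dv}\int\sqrt{f_vf_v^\circ}=\frac18\int\sqrt{f_vf_v^\circ}\,|\rho_{f_v}-\rho_{f_v^\circ}|^2.$$
The first is de Bruijn's identity for relative entropy (see Verdú 2010). We use these only when $f_v$ is a finite Gaussian mixture and $f_0^\circ$ has a finite second moment. Both scores then grow at most linearly (Polyanskiy and Wu 2016).

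**(F3)** For two dominated families, there is a test whose maximal errors sum to at most $\sup\int\sqrt{f_0f_1}$, the supremum being over finite mixtures from each family (Le Cam 1986, Chapter 16).

**(F4)** Let $U$ be centered Gaussian, of dimension at most $pn$, with covariance of norm at most $C$. If $\|\Phi\|\le1$, then $\mathbb P(|U'\Phi U-\mathbb EU'\Phi U|>y\sqrt n)\le2e^{-c\min(y^2,y\sqrt n)}$ (Rudelson and Vershynin 2013).

**(F5)** Demeaning the rows and columns of a Toeplitz matrix $T$ changes it by a matrix of rank at most two and norm at most $2\|T\|$. Hence $\mathrm{tr}(\Phi T)$ changes by at most $4\|\Phi\|\|T\|$.

**Lemma A.1.** *If $(X,X^\circ,g)$ in Definition 2.2 has cost at most $K\sqrt n+1$, then $\mathbb E|X^\circ|^2\le Cn$ and $\|g\|\le C$.*

*Proof.* The first claim follows from the triangle inequality. Let $x^\circ=X^\circ a=\xi a$. For $|h|\le m$, independence of $V$ and (F5) give
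$$n^{-1}\mathbb E\sum_tx^\circ_{t+h}X_t^{\circ\prime}=(1-|h|/n)g(h)+O(\|g\|/n).$$
The left side has norm at most $C$. Also $\sum_{|h|>m}|g(h)|\le2\|g\|_\psi n^{-1/2}\le C$. Thus $\|g\|\le C+C\|g\|/n$, and the claim follows because $n\ge C$. □

### A.2 No Direction of the Loading Space Behaves Like a Shock

Until the end of Section B.1, write $D=D_+$ and $\tau=(L_+-L)\sigma^2/3$. For $v\in[\tau,2\tau]$, let $Y\in H^p$ be the demeaned pre-treatment panel plus independent white noise of variance $v$. Then $Y=S+U$, where $S=\Lambda M'$ and $U$ has covariance operator $\Omega_v=\Omega+vI$.

Put $\chi=\Omega_v^{-1}U$. Under any finite prior on the parameter $\vartheta=(\Lambda,M,\Omega)$, the score of $Y$ satisfies
$$\rho(Y)=\mathbb E[\chi\mid Y],\qquad |\chi|\le(|Y|+LK\sqrt n)/\tau.\tag{A.1}$$

**Lemma A.2.** *Let $E$ be a $p\times F$ matrix with orthonormal columns. Take a finite prior on $\mathcal M(L)$ under which there are $F$ factors and $M'E$ has singular values in $[1/L_+,L_+]$. Let $a$ be a unit vector in the span of $E$. Let $\tilde g$ be a sequence of $1\times p$ vectors, vanishing for $|h|>m$, with*
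$$\tilde g(h)a=\tilde g(-h)a,\qquad\|\tilde g\|\le C,\qquad\|\tilde g\|_\psi\le D/2.$$
*Then, for some $c_1\ge c$,*
$$\mathbb P\big(|Ya-\tilde g*\rho(Y)|\le c_1D\big)\le\exp(C-cD^2).$$

*Proof.* Let $\mathcal E$ be this event, assume it has positive probability, and put $\ell=\log(1/\mathbb P(\mathcal E))$. Let $G$ be an independent standard Gaussian panel in $H^p$. Define
$$Y^+=Y+\sqrt\tau G,\qquad X=Y^+E,\qquad\hat a=E'a,\qquad x=X\hat a.$$
Let $f$ be the density of $X$ given $\mathcal E$. We show that $f$ is close both to a reducible law and to an $L_+$-mixture.

**Step 1: An approximate Stein identity.** Put $\zeta=\chi-G/\sqrt\tau$. Given $\vartheta$, it is centered Gaussian, uncorrelated with $Y^+$, and has covariance at most $(2/\tau)I$. Hence $\mathbb E[e^{\langle Z,\zeta\rangle}\mid Y^+]\le e^{|Z|^2/\tau}$ for every $Z$. Conditioning on $\mathcal E$, applying Jensen's inequality and optimizing over $Z$ gives
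$$|\mathbb E[\zeta\mid Y^+,\mathcal E]|^2\le\frac4\tau\log\frac1{\mathbb P(\mathcal E\mid Y^+)}.$$
By Jensen's inequality again, the mean of the right side given $\mathcal E$ is at most $4\ell/\tau$.

Define $g(h)=\tilde g(h)E+\tau\hat a'\mathbb 1\{h=0\}$ and $e=x-g*\rho_f(X)$. Since $G$ is independent of $\mathcal E$, we have $\rho_f(X)=\mathbb E[GE\mid X,\mathcal E]/\sqrt\tau$. Moreover $G(I-EE')$ has conditional mean zero. Therefore
$$e=\mathbb E\big[Ya-\tilde g*G/\sqrt\tau\mid X,\mathcal E\big]=\mathbb E\big[Ya-\tilde g*\rho(Y)\mid X,\mathcal E\big]+\tilde g*\mathbb E[\zeta\mid X,\mathcal E],$$
where the second equality uses (A.1). It follows that
$$I:=\mathbb E_f|e|^2\le2c_1^2D^2+C\ell.\tag{A.2}$$

**Step 2: Positivity.** Let $g_a(h)=g(h)\hat a$, a symmetric scalar sequence, and let $T$ be the operator $y\mapsto g_a*y$ on $H$. We claim that $T\succeq(\tau/4)I$ whenever $1+I\le cn$.

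Let $\Phi\succeq0$ be an operator on $H$. Integration by parts gives $\mathbb E_f\langle\Phi x,g*\rho_f\rangle=\mathrm{tr}(\Phi T)$. Also $|\langle\Phi x,e\rangle|\le\frac12\langle\Phi x,x\rangle+\frac12\|\Phi\||e|^2$, and $\mathbb E_fxx'\succeq\tau I$ on $H$. Hence
$$\mathrm{tr}(\Phi T)=\mathbb E_f\langle\Phi x,x-e\rangle\ge\tfrac12\big(\tau\,\mathrm{tr}\,\Phi-\|\Phi\|I\big).$$
For a frequency $\omega$ and an integer $m\le N\le n$, let $\Phi$ be the demeaned version of the matrix with entries $(1-|s-t|/N)_+\cos\omega(s-t)$. By the properties of the Fejér kernel, $0\preceq\Phi\preceq NI$ and $\mathrm{tr}\,\Phi\ge n-N$. Using (F5), we obtain
$$\sum_hg_a(h)\cos\omega h\ \ge\ \frac\tau2-\frac CN-\frac{CN(1+I)}n.$$
Choose $N$ of order $C$, large enough that the second term is at most $\tau/8$. The claim follows for small $c$.

**Step 3: A nearby reducible law.** Suppose $1+I\le cn$. Let $g^\dagger$ be the adjoint of $Z\mapsto g*Z$, and put $\mathsf R=g^\dagger T^{-1}$. Then $\|\mathsf R\|\le C$ and $(\mathsf Ry)\hat a=y$ for all $y\in H$. Set $V=X-\mathsf Rx$, so that $V\hat a=0$.

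Under $f$, the conditional density of $x$ given $V$ is proportional to $f(V+\mathsf Rx)$. Its score is $T^{-1}(g*\rho_f)=T^{-1}(x-e)$, whereas the score of $N(0,T)$ is $T^{-1}x$. Applying both parts of (F1) conditionally on $V$, we obtain $x^\circ\sim N(0,T)$, independent of $V$, with $\mathbb E|x-x^\circ|^2\le CI$.

The panel $X^\circ=\mathsf Rx^\circ+V$ is $(\hat a,g)$-reducible. It satisfies $\mathcal W(f,X^\circ)\le C\sqrt I$ and $\|g\|_\psi\le D/2$.

**Step 4: A nearby mixture.** Given $\vartheta$, the law of $X$ is a Gaussian law of the kind allowed in Definition 2.2 at level $L_+$. Further conditioning on $\mathcal E$ multiplies its density by at most $1/\mathbb P(\mathcal E\mid\vartheta)$. Apply (F1) and average over the law of $\vartheta$ given $\mathcal E$. Jensen's inequality shows that $f$ lies within distance $C\sqrt\ell$ of an $L_+$-mixture.

Consequently $D\le C\sqrt\ell+C\sqrt I+D/2$ when $1+I\le cn$. In the other case, $D^2\le K^2n\le C(1+I)$. Either way, (A.2) gives $D^2\le C(c_1^2D^2+\ell+1)$. Taking $c_1$ small proves the lemma. □

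### A.3 Testing between Two Loading Spaces

For each parameter, define
$$\Gamma(h)=\Omega(h)+n^{-1}\sum_tS_{t+h}S_t'\quad(|h|\le m),\qquad\Gamma(h)=0\quad(|h|>m).$$
Then $\|\Gamma\|\le C$. Since $QS_t=0$,
$$Q\Gamma(h)=Q\Omega(h)\qquad(|h|\le m).\tag{A.3}$$
The point of (A.3) is that $\Gamma$ can be estimated, whereas $\Omega$ may be confounded with the factors.

**Lemma A.3.** *Suppose Assumption 4 holds. There are $\kappa\in[c,1/20]$ and $C_1\le C$ with the following property. Let $P_0,P_1$ be the projections of two parameters, with $\delta=\|P_0-P_1\|\ge C_1/D$. Let $\overline\Gamma$ be the sequence $\Gamma$ of some parameter. For $i=0,1$, let $\Theta_i$ be a set of parameters satisfying*
$$\|P-P_i\|\le\kappa\delta,\qquad\|\Gamma-\overline\Gamma\|\le\kappa\delta D/\sqrt n.$$
*Then some test of $\Theta_0$ against $\Theta_1$, based on $Y$ with $v=\tau$, has errors at most $\exp(C-c\delta^2D^2)$.*

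*Proof.* Write $Q_i=I-P_i$. We have $\delta=\max(\|P_0Q_1\|,\|P_1Q_0\|)$, so we may assume $\delta=\|P_0Q_1\|$. There are then unit vectors $w$ in the range of $Q_1$ and $a_0$ in the range of $P_0$ with
$$(Q_1-Q_0)w=\delta a_0.$$

Take finite priors on $\Theta_0$ and $\Theta_1$. Let $f_i$ be the resulting densities of $Y$, let $\mathbb P_i$ and $\mathbb E_i$ refer to the joint laws, and put $\overline Q_i=\mathbb E_i[Q\mid Y]$. By (F3), it suffices to bound $\int\sqrt{f_0f_1}$ at $v=\tau$. The constants below do not depend on $\kappa$ until it is chosen.

**Step 1: Tilted priors.** Besides $f_i$ itself, consider the $p^2$ unnormalized mixtures obtained by multiplying the prior by $2+Q_{jl}$, one for each entry of $Q$. Denote these $p^2+1$ functions by $f_{i\nu}$ and their scores by $\rho_{i\nu}$. Then $f_i\le f_{i\nu}\le3f_i$. Let $\rho_0$ be the score of $f_0$, and put
$$\Delta(Y)=\max_{\nu,\nu'}|\rho_{0\nu}-\rho_{1\nu'}|.$$
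All of these scores lie within $2\Delta$ of $\rho_0$. By (A.1) for the tilted prior, $\mathbb E_i[\chi(2+Q_{jl})\mid Y]$ equals $2+(\overline Q_i)_{jl}$ times the corresponding tilted score. Therefore
$$\big|\mathbb E_i[\chi Q_{jl}\mid Y]-(\overline Q_i)_{jl}\,\rho_0\big|\le C\Delta.\tag{A.4}$$

**Step 2: An upper bound in one direction.** Work on the event $|Y|\le C\sqrt n$, whose complement has probability at most $e^{-n}$. Let $\overline\Gamma_v$ be $\overline\Gamma$ with $vI$ added at lag zero, and define
$$\widehat S=Y-\overline\Gamma_v*\rho_0.$$
By (A.3) and the definition of $m$, for large $C_1$,
$$\|Q(\overline\Gamma_v-\Omega_v)\|\le(\kappa\delta D+2L)/\sqrt n\le2\kappa\delta D/\sqrt n.$$
Since $YQ=UQ=(\Omega_v*\chi)Q$, (A.1) gives $|(Y-\overline\Gamma_v*\chi)Q|\le C\kappa\delta D$. Taking conditional expectations and using (A.4),
$$|\widehat S\,\overline Q_i|\le C\Delta+C\kappa\delta D,\qquad i=0,1.\tag{A.5}$$

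The vector $(\overline Q_1-\overline Q_0)w/\delta$ lies within $2\kappa$ of $a_0$. Let $a(Y)$ be its normalization to unit length. By (A.5),
$$|\widehat Sa(Y)|\le C(\Delta/\delta+\kappa D).\tag{A.6}$$
By (A.3), every parameter in $\Theta_0\cup\Theta_1$ satisfies $\|Q\overline\Gamma(h)\|\le L\psi(|h|)+\kappa\delta D/\sqrt n$ for $h\ne0$. Hence $a(Y)$ always belongs to the deterministic set
$$\mathcal U=\Big\{a:\ |a|=1,\ \ |a-a_0|\le4\kappa,\ \ |a'\overline\Gamma(h)|\le\frac{4L\psi(|h|)}\delta+\frac{4\kappa D}{\sqrt n}\ \text{ for }h\ne0\Big\}.$$

**Step 3: A lower bound in that direction.** Fix $a\in\mathcal U$. Obtain $\tilde g$ from $a'\overline\Gamma_v$ as follows. For each $h\ge1$, multiply lags $h$ and $-h$ by the largest common factor in $[0,1]$ that makes both norms at most $4L\psi(h)/\delta$. Then $\tilde g(h)a$ is symmetric in $h$, and
$$\|\tilde g\|_\psi\le4L/\delta\le D/2,\qquad\|\tilde g-a'\overline\Gamma_v\|\le C\kappa D/\sqrt n.$$

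Apply the plane rotation taking $a_0$ to $a$ to an orthonormal basis of the range of $P_0$, and call the result $E$. On $\Theta_0$ we have $\|EE'-P\|\le9\kappa$. So $M'E$ is square, with singular values in $[1/L_+,L_+]$ if $\kappa$ is small. Lemma A.2 and (A.1) now give
$$\mathbb P_0\big(|Y|\le C\sqrt n,\ |\widehat Sa|\le c_1D-C\kappa D\big)\le\exp(C-cD^2).\tag{A.7}$$

Suppose first that $D\ge C\sqrt{\log n}$. Apply (A.7) to a $1/n$-net of $\mathcal U$, which has at most $(3n)^p$ points. Since $|\widehat S|\le C\sqrt n$, we conclude that $|\widehat Sa(Y)|\ge c_1D-C\kappa D-C$ outside an event of $\mathbb P_0$-probability at most $\exp(C-cD^2)$.

Suppose instead that there is only one factor. Then $P_0=a_0a_0'$, and
$$\delta|\widehat S|\le\delta|\widehat SQ_0|+|\widehat S(Q_1-Q_0)w|\le3\max_i|\widehat S\,\overline Q_i|+3\kappa\delta|\widehat S|.$$
By (A.5), the bound in (A.6) holds for $|\widehat S|$ itself. It then suffices to use (A.7) for a single $a\in\mathcal U$.

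In both cases, choose $\kappa$ small and then $C_1$ large. For every $v\in[\tau,2\tau]$, we obtain
$$\mathbb P_0(\Delta<c\delta D)\le\varepsilon^2,\qquad\varepsilon:=\exp(C-cD^2).\tag{A.8}$$

**Step 4: A differential inequality.** Let $\mathcal A(v)=\sum_{\nu,\nu'}\int\sqrt{f_{0\nu}f_{1\nu'}}$ and $\overline{\mathcal A}=3(p^2+1)^2$. Then
$$\int\sqrt{f_0f_1}\le\mathcal A(v)\le\overline{\mathcal A}\int\sqrt{f_0f_1}\le\overline{\mathcal A}.$$
By (F2), (A.8) and the Cauchy–Schwarz inequality,
$$\mathcal A'(v)\ge\frac18\int\sqrt{f_0f_1}\,\Delta^2\ge c\delta^2D^2\big(\mathcal A(v)/\overline{\mathcal A}-\varepsilon\big).$$
Integrating over $[\tau,2\tau]$ gives $\mathcal A(\tau)\le\overline{\mathcal A}(\varepsilon+e^{-c\delta^2D^2})$. Since $\delta\le1$, the lemma follows. □

## B Proof of Theorems

### B.1 Proof of Theorem 1

We combine tests by the method of Le Cam (1986) and Birgé (1983). We may assume $D>0$. Equip the pairs $(P,\Gamma)$ with the distance
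$$d=\max\big\{D\|P-P'\|,\ (2/\kappa)\sqrt n\,\|\Gamma-\Gamma'\|\big\}.$$

**Step 1: Tests between balls.** Take two pairs from the model at distance $r\ge\max(C_1,1/\kappa)$. We claim that the balls of radius $\kappa r$ around them can be tested with errors at most $\exp(C-cr^2)$.

If the first term attains the maximum, apply Lemma A.3 with $\delta=r/D$ and with $\overline\Gamma$ equal to the sequence at either center.

Otherwise $r\le C\sqrt n$. For $|h|\le m$, put
$$\widehat\Gamma(h)=n^{-1}\sum_tY_{t+h}Y_t'-\tau I\mathbb 1\{h=0\},$$
and choose the center whose $\Gamma$ is nearer to $\widehat\Gamma$. An error requires $\|\widehat\Gamma-\Gamma\|\ge cr/\sqrt n$. By (F5), each entry of $\widehat\Gamma(h)$ has bias at most $C/n$. Its linear part in $U$ is Gaussian with variance at most $C/n$, and its quadratic part is controlled by (F4). A union bound over entries and lags proves the claim.

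**Step 2: The estimator.** Take a maximal $1$-separated set of pairs from the model, and run the tests of Step 1 between its points. Give each point a score equal to its largest distance from a point that beats it, or zero if there is none. Select a point of smallest score, and let $\widehat P$ be its projection.

Let $z^*$ be a point of the set within distance $1$ of the truth. Suppose the selected point is at distance at least $r\ge\max(C_1,1/\kappa)$ from $z^*$. One of these two points beats the other, so the score of $z^*$ is at least $r$. Thus $z^*$ has lost a test to a point at distance at least $r$.

The pairs lie in a normed space of dimension at most $(m+2)p^2$. So at most $(2j+1)^{(m+2)p^2}$ points lie within distance $j$ of $z^*$. Summing the errors over shells bounds the probability by $\exp(C-cr^2)$. Smaller values of $r$ are covered by enlarging $C$. □

### B.2 Proof of Theorem 2

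Under PPTF, $e_0'Qe_0\ge1/(1+\eta^2)$ and $b^*=Qe_0/(e_0'Qe_0)$. Hence
$$\mathrm{Imb}(\widehat W)\le|\widehat b-b^*|\le C\|\widehat P-P\|,$$
and the upper bounds follow from Theorem 1.

For the lower bound, put $d=1+D_-$ and $\tau=(L-L_-)\sigma^2/3$. Choose an $L_-$-mixture and an $(a,g)$-reducible $X^\circ$ with total cost at most $d$. By Lemma A.1, $\|g\|\le C$. We construct two priors on $\mathcal M(L)$ that have different weights but generate nearly the same data. The idea of rotating a nearly Gaussian source against a Gaussian one comes from independent component analysis (Amari and Cardoso 1997).

**Step 1: Extension and smoothing.** Let $\widetilde H$ be the mean-zero vectors over all $n+T_1$ periods. Padding with zeros embeds $H$ in $\widetilde H$ with codimension $T_1$. Extend the mixture to $\widetilde H^F$ by continuing its shocks and padding $\Lambda$ with zeros. Its projection on $H^F$ is the original mixture, and the remaining part has second moment at most $C$. Its distance from the padded $X^\circ$ is therefore at most $Cd$.

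Add white noise of variance $v$ on $\widetilde H^F$ to both panels, obtaining densities $f_v$ and $f_v^\circ$. By (F2), some $v\in[\tau,2\tau]$ satisfies
$$\mathbb E_{f_v}|\rho_{f_v}-\rho_{f_v^\circ}|^2\le Cd^2.$$
Fix this $v$. Define $\mathsf GZ=g*Z_H+vZa$, where $Z_H$ is the projection of $Z$ on $H^F$. Gaussian integration by parts in Definition 2.1 gives the identity $Za=\mathsf G\rho_{f_v^\circ}(Z)$. So if $X\sim f_v$ and $x=Xa$, then
$$\mathbb E|x-\mathsf G\rho_{f_v}(X)|^2\le Cd^2.\tag{B.1}$$

The operator $Ty=\mathsf G(ya')$ is the covariance of $Za$ under $f_v^\circ$. Hence $\tau I\preceq T\preceq CI$. Put $\mathsf R=\mathsf G^\dagger T^{-1}$, so that $(\mathsf Ry)a=y$.

**Step 2: Rotation.** Let $z\sim N(0,T)$ be independent of $X$. Rotate $(x,z)$ through an angle $\varphi$, holding $X-\mathsf Rx$ fixed. These maps form a group of volume-preserving linear transformations, generated by the field $(-\mathsf Rz,x)$. The derivative of the joint log-density along this field is
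$$\langle T^{-1}z,\ \mathsf G\rho_{f_v}(X)-x\rangle.$$
By (B.1), its second moment is at most $Cd^2$. The square root of the density moves along the orbit at constant speed in $L^2$. The laws at angles $\varphi$ and $-\varphi$ are therefore within $C\varphi d$ in total variation.

Let $\gamma=\tan\varphi$ and $\beta\in(0,1]$. Apply to both laws the same map
$$(Z,y)\mapsto\big(Z+(1/\cos\varphi-1)\mathsf R(Za),\ \beta y/\cos\varphi\big).$$
The two panels become
$$\big(X\mp\gamma\mathsf Rz,\ \ \beta(z\pm\gamma x)\big).$$
We use the first block as $F$ controls and the second as the treated unit.

**Step 3: Admissible shocks.** Let $k_0=\max(\|T\|,\|\mathsf RT\mathsf R^\dagger\|)\le C$, and choose $\beta^2=\tau/k_0$. Add independent Gaussian noise to the two blocks, with covariances $\gamma^2(k_0I-\mathsf RT\mathsf R^\dagger)$ and $\beta^2(k_0I-T)$. This noise is the same for both signs, so total variation does not increase.

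Given the mixture component $(\Lambda,A,\Omega)$, the panel is now Gaussian with mean $(\Lambda A,\ \pm\beta\gamma\Lambda Aa)$. The covariances of the controls, of the treated unit, and between them are, respectively,
$$\Omega_v+\gamma^2k_0I,\qquad \tau I+\beta^2\gamma^2a'\Omega_va,\qquad\pm\beta\gamma(a'\Omega_v-\mathsf G).$$
Replace $\mathsf G$ by its stationary version over all $n+T_1$ periods. The difference has rank at most $T_1(F+1)$ and norm at most $2\|g\|$. For $\gamma\le c$, both covariance operators are at least $(\tau/2)I$, so the replacement costs at most $C\gamma$ in total variation.

The shocks are now stationary, with cross-autocovariances $\pm\beta\gamma(a'\Omega(h)-g(h))$. Take $\gamma=c/d$ with $c$ small. Their spectral matrix is within $C\gamma$ of the block-diagonal matrix with blocks $\Omega_v$ and $\tau$, so it lies between $\tau/2$ and $L\sigma^2$. At each lag $h\ne0$, the autocovariance has norm at most
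$$\{L_-(1+\gamma^2)+\gamma(L_-+d)\}\psi(|h|)\le L\psi(|h|).$$
The loadings have singular values in $[1/L_-,L_-\sqrt{1+\gamma^2}]\subset[1/L,L]$. Give any remaining controls zero loadings and independent white shocks of variance $\tau$. PPTF then holds with $W^*=\pm\beta\gamma a$, padded with zeros.

**Step 4: The two priors.** For $t\in\mathcal T_1$, choose $\lambda_t$ with $A'\lambda_t=(B/L)a$, and set $\alpha_{0t}=\mp\beta\gamma B/L$. Then $|\lambda_t|\le B$, and the observed post-treatment means are the same for both signs.

Give the fixed effects independent centered normal priors. As their variance grows, the total variation between the full data laws converges to that between the demeaned laws. By taking $c$ small, we make it at most $(1-2\theta)/4$.

For any weights $W$,
$$\mathrm{Imb}(W)\ge L^{-2}\,|\pm\beta\gamma a-W_{1:F}|.$$
The two targets are $2\beta\gamma\ge c/d$ apart. The two-point argument gives $\mathrm{Risk}(L)\ge c/d$. □

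### B.3 Proof of Theorem 3

**(a)** We have $\widehat\alpha_{0t}-\alpha_{0t}^*=(\widehat b-b^*)'(Y_t-\overline Y)$, which involves only the controls. Their part of $Y_t-\overline Y$ has fourth moment at most $CB^4$. The upper bound follows from Theorem 2 and the Cauchy–Schwarz inequality.

For the lower bound, use the priors of Section B.2. As functions of the data, their two oracles differ by $2\beta\gamma|a'(Y_t-\overline Y)_{1:F}|$. By symmetry of the shocks, this is at least $2\beta\gamma B/L$ with probability at least $1/2$. The total variation is at most $1/4$, so this event has mass at least $1/4$ under the common part of the two laws. On it, every estimator is at least $\beta\gamma B/L$ away from one of the oracles.

**(b)** The variable $\alpha_{0t}^*-\alpha_{0t}=b^{*\prime}(u_t-\overline u)$ has bounded variance. Coverage follows from (a) and Chebyshev's inequality.

Under either prior of Section B.2, an honest interval contains both values $\pm\beta\gamma B/L$ with probability at least $3(1-2\theta)/4$. Its expected length is thus at least $cB/(1+D_-)$. The same argument gives the lower bound $c$, using white shocks of variance $\sigma^2$ and two parameters that differ only by a small constant in $\alpha_{0t}$.

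**(c)** Take any sequence of admissible parameters and put $v_s=b^{*\prime}u_s$. Along a subsequence, its autocovariances converge to those of a nonzero stationary Gaussian process. So $\sum_{s\in\mathcal T_1}|v_s|$ converges in law to a variable with continuous distribution function $F_0$.

Consider the average, over cyclic shifts, of a bounded Lipschitz function of this statistic. Its variance is $O(1/n)$ by the Gaussian Poincaré inequality. The empirical distribution of the shifted statistics therefore converges uniformly to $F_0$ in probability.

Under the null, the residuals equal $v_s-\overline v+(\widehat b-b^*)'(Y_s-\overline Y)$. By Theorem 2 and the bound in (a), the last two terms are $o_p(1)$, both in mean square over the sample and at each $s\in\mathcal T_1$. Hence
$$\widehat p=1-F_0\Big(\sum_{s\in\mathcal T_1}|v_s|\Big)+o_p(1),$$
which is asymptotically uniform. □

## C Proof of Corollary and Examples

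### C.1 Proof of Corollary 3.1

On $\mathcal K$, the functions $|\widehat Pb|$ and $|Pb|$ differ by at most $\sqrt{1+\eta^2}\,\|\widehat P-P\|$. The excess imbalance is at most twice this amount. Now apply Theorem 1. □

### C.2 Proofs for Section 4

For lower bounds on $D$, consider any $(X,X^\circ,g)$ with cost $d\le K\sqrt n+1$. Lemma A.1 applies to it. For upper bounds, note that finite mixtures approximate any prior on $\mathcal L_F$ in $\mathcal W$.

**Example 1.** Let $\Pi_k$ be the projection on vectors that are constant within folds. Then $\mathbb E|\Pi_kXa|^2\ge\omega n/L^2$, while $\mathbb E|\Pi_kX^\circ a|^2\le k\|g\|$. The triangle inequality in $L^2$ gives $d\ge\sqrt{\omega n}/L-C\sqrt k$.

**Example 2.** Constants may also depend on $\rho_u$ and $\rho_\lambda$. Let $h_0=\lceil\log n/(2\log(1/\rho_u))\rceil$, so that $\rho_u^{h_0}\asymp n^{-1/2}$ and $\rho_\lambda^{h_0}\asymp n^{-r/2}$.

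By (F5), the expected sample autocovariance of $X$ at lag $h_0$ is at least
$$L^{-2}(\rho_\lambda^{h_0}-n^{-1/2}\log n)-L\rho_u^{h_0}-C/n.$$
That of $X^\circ$ is at most $d\rho_u^{h_0}+C/n$. By the Cauchy–Schwarz inequality, the two differ by at most $Cd/\sqrt n$. Hence $d\ge cn^{(1-r)/2}$ for large $n$.

Conversely, take $A=1$, no shocks, and a demeaned Gaussian AR(1) path with root $\rho_\lambda$ and unit variance. By (F4), it lies in $\mathcal L_1$ except with probability smaller than any power of $n$. Replacing it by a fixed member of $\mathcal L_1$ on that event costs $o(1)$ in $\mathcal W$.

Let $X^\circ$ be Gaussian with autocovariances $g(h)=\rho_\lambda^{|h|}\mathbb 1\{|h|\le h_0\}$. For large $n$, the two spectral densities are bounded away from zero and differ by $O(\rho_\lambda^{h_0})$. Coupling the panels through the square roots of their covariances gives $\mathcal W\le C\sqrt n\rho_\lambda^{h_0}$. Also $\|g\|_\psi=(\rho_\lambda/\rho_u)^{h_0}$. Both terms are at most $Cn^{(1-r)/2}$.

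For the detection claim, choose a fixed lag $h$ with $L^{-2}\rho_\lambda^h>3L\rho_u^h$. The expected sample autocovariances with and without the factor then differ by a fixed amount. Now use (F4) and a Gaussian tail bound.

**Example 3.** For the one-factor class, take $s=\sqrt n\,G/|G|$ with $G$ standard Gaussian on $H$. It lies in $\mathcal S$ except with exponentially small probability. With $X^\circ=G$, we have $\|g\|_\psi=0$ and $\mathbb E|s-G|^2\le C$. Hence $D(L)\le C$.

For the two-factor class, put $\Psi(X)=X'RXa$. The matrix $\Lambda'R\Lambda$ has diagonal entries $s'Rs$ and off-diagonal entries $n$, so its singular values are at least $n/2$. Since $n/2>m$, we have $\psi(n/2)\le n^{-1/2}$. Conditioning on the mixture component and using (F5),
$$\mathbb E|\Psi(X)|\ge n/(2L^2)-C\sqrt n.$$

Next write $\Psi(X^\circ)=V'Rx+\xi'Rx$ with $x=\xi a$. The first term has second moment at most $\|g\|\,\mathbb E|V|^2\le Cn$. The second has mean of norm at most $d\sqrt n+C$. By Isserlis' formula, its variance is at most $C(\|g\|\,\mathbb E|\xi|^2+n\|g\|^2)\le Cn$. Thus
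$$\mathbb E|\Psi(X^\circ)|\le C(1+d)\sqrt n.$$
Under an optimal coupling, $\mathbb E|\Psi(X)-\Psi(X^\circ)|\le Cd\sqrt n$. Combining the three bounds gives $d\ge c\sqrt n$. □
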